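# Admissible Minimax Estimation of a Normal Mean with Arbitrary Quadratic Loss in Infinitely Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mean of dimension $p$, $3\le p\le\infty$, is to be estimated. The covariance $\Sigma$ is known, the loss is a quadratic form $Q$, and the characteristic roots $q_j$ of $\Sigma Q$ are summable. For means in the Cameron–Martin space, explicit admissible minimax estimators are obtained, and they are proper Bayes when $5\le p\le\infty$. For $p=\infty$, under two regularity conditions on the $q_j$, a series test decides on which monotonically weighted $\ell^2$ spaces an admissible minimax estimator exists. If the mean ranges over the whole Hilbert space and $q_j^{1/j}\to1$, every estimator with finite risk is inadmissible.

*Key words and phrases.* Admissible, minimax, proper Bayes, Gaussian process, quadratic loss.

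## 1. Introduction.

Let $X=(X_1,X_2,\dots)$ consist of $p$ independent normal variables, $3\le p\le\infty$, with unit variances and means $\theta_j$. Write $P_\theta$ for its law. An estimator is a Borel map $\delta:R^p\to R^p$, and its risk is $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$, where

$$\|x\|^2=\sum q_jx_j^2,\qquad q_1\ge q_2\ge\dots>0,\qquad T=\sum q_j<\infty .$$

This is the canonical form of the problem in which a Gaussian element of a separable Hilbert space has known injective covariance $\Sigma$, and the loss is given by a bounded, invertible, positive operator $Q$. The $q_j$ are the roots of $Q^{1/2}\Sigma Q^{1/2}$. The Hilbert space becomes $H=\{x:\|x\|<\infty\}$, and the Cameron–Martin space becomes $\ell^2$. Both equal $R^p$ when $p$ is finite. On any parameter space containing the finitely supported sequences the minimax risk is $T$, the risk of $X$. (Use diffuse normal priors on the first $n$ coordinates.)

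For finite $p$, Berger (1976, Theorem 2) extended Strawderman (1971) by finding admissible minimax estimators for all $\Sigma$ and $Q$, with proper Bayes versions if $p\ge5$. Further proper Bayes minimax estimators are due to Fourdrinier, Strawderman and Wells (1998) and Bhagwat, Strawderman and George (2026). Berger (1982) and Tan (2015) gave minimax estimators better suited to unequal roots. For $p=\infty$, Berger and Wolpert (1983) and Privault and Réveillac (2008) constructed estimators which improve on $X$, and Mandelbaum (1984) characterized admissible linear estimators in a Hilbert space model. I know of no earlier explicit admissible minimax estimator for $p=\infty$, and of no proper prior on $\ell^2$ shown to have a minimax Bayes rule.

Berger's construction does not pass to the limit. Its mixing parameter is bounded by the smallest root, and the roots now tend to zero. One can use his proper prior independently on successive groups of five coordinates, but the product gives $\ell^2$ probability zero. Beyond $\ell^2$ the laws $P_\theta$ need not be equivalent, and a proper Bayes rule need not be admissible.

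Sections 2 and 3 extend the conclusions of Berger's theorem to all $3\le p\le\infty$, for $\theta\in\ell^2$ and with no further condition on the $q_j$. Sections 4 to 6 take $p=\infty$ and determine how far the parameter space can be enlarged. Let

$$\Theta_w=\Big\{\theta:\sum w_j\theta_j^2<\infty\Big\},\qquad w_1\ge w_2\ge\dots>0 .$$

If $q_{j+1}/q_j\to1$ and $\sum q_j^\gamma<\infty$ for some $\gamma<1$, then an admissible minimax estimator exists on $\Theta_w$ if and only if

$$\sum w_j\log(q_j/q_{j+1})=\infty. \tag{1}$$

One explicit estimator serves for all such $w$. When the series converges, no estimator with finite risk is admissible.

## 2. A class of minimax estimators in every dimension.

For $t\ge0$ and $x\in H$, put

$$\lambda_j(t)=\frac1{1+tq_j},\qquad \Delta(t)=\prod_j\lambda_j(t)^{1/2},\qquad k_t(x)=\Delta(t)\exp\Big\{\tfrac14\sum_j(1-\lambda_j(t))x_j^2\Big\}.$$

Given $a,s\ge0$, let $\rho$ be Lebesgue measure on $(s,\infty)$ plus a mass $a$ at zero. Let

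$$u(x)=\int k_t(x)\rho(dt)=a+\int_s^\infty k_t(x)\,dt,\qquad \mathcal U=\{x\in H:u(x)<\infty\}.$$

The estimators to be studied are

$$\delta_j(x)=\left(1-\frac{\int\lambda_j(t)k_t(x)\rho(dt)}{u(x)}\right)x_j\qquad (x\in\mathcal U), \tag{2}$$

with $\delta(x)=x$ off $\mathcal U$. The choice $a=s=0$ is allowed in Theorems 1 and 2.

For finite $p$, the function $e^{-\sum x_j^2/4}\int_s^\infty k_t\,dt$ is a potential for the operator $\sum q_j\partial_j^2$. Potentials of this kind on Hilbert space were studied by Gross (1967). The next proof is a form of Stein's (1981) criterion that the square root of the marginal density be superharmonic.

**THEOREM 1.** *Let $b=s/(1+sq_1)$, and suppose that*

$$0\le a\le eb\exp\{-(s-b)T/2\}. \tag{3}$$

*Then the estimator* (2) *satisfies $R(\theta,\delta)\le T$ for every $\theta\in R^p$, with strict inequality for $\theta\in\ell^2$.*

PROOF. Changing finitely many coordinates of $x$ multiplies $k_t(x)$ by a factor bounded away from $0$ and $\infty$, uniformly in $t$. Thus $\mathcal U$ is a tail event. If $P_\theta(\mathcal U)=0$ the risk is $T$, so assume that $P_\theta(\mathcal U)=1$. This case includes $\theta=0$, since $E_0k_t=\Delta(t/2)=O(t^{-3/2})$. It therefore includes all $\theta\in\ell^2$, for which $P_\theta$ is equivalent to $P_0$.

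Let $\langle\cdot\rangle$ denote the average with respect to $k_t(x)\rho(dt)/u(x)$, and set $g_j=\delta_j-x_j=-x_j\langle\lambda_j\rangle$. Since $\partial_j\log k_t=(1-\lambda_j)x_j/2$ and $0<\lambda_j\le1$, differentiation under the integral is permitted. It gives

$$\partial_jg_j=-\langle\lambda_j\rangle+\tfrac12x_j^2\big(\langle\lambda_j^2\rangle-\langle\lambda_j\rangle^2\big),\qquad 2\partial_jg_j+g_j^2=\langle\lambda_j^2x_j^2-2\lambda_j\rangle .$$

Here $|g_j|\le|x_j|$ and $|\partial_jg_j|\le1+x_j^2$, so Stein's identity applies in each coordinate. The terms $q_j(\lambda_j^2x_j^2-2\lambda_j)$ are at least $-2q_j$, so they may be summed under the integrals. Their sum is $4\dot k_t/k_t$, where the dot denotes $\partial/\partial t$. Hence

$$R(\theta,\delta)-T=4E_\theta\Big[u^{-1}\int\dot k_t\,\rho(dt)\Big].$$

On $\mathcal U$ the negative part of $\dot k_t$ is integrable over $(s,\infty)$, because $\dot k_t\ge-Tk_t/2$. So $k_t$ has a limit as $t\to\infty$, and the limit is zero because $k_t$ is integrable. Consequently

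$$R(\theta,\delta)-T=4E_\theta\big[(a\dot k_0-k_s)/u\big].$$

It remains to show that $k_s>a\dot k_0$. Put $z=\dot k_0=(\|x\|^2-2T)/4$. The inequality is clear if $az\le0$. Otherwise $s>0$ and $z>0$. Since $\Delta(s)>e^{-sT/2}$ and $1-\lambda_j(s)\ge bq_j$,

$$k_s>e^{-(s-b)T/2}e^{bz}\ge e^{-(s-b)T/2}\,ebz\ge az .\qquad\square$$

## 3. Admissible minimax estimators on the Cameron–Martin space.

The reason for using $u$ is that its square is a marginal density with respect to $P_0$, and the corresponding prior is carried by $\ell^2$.

**THEOREM 2.** *Let the parameter space be $\ell^2$, and let $\delta$ be given by* (2), *subject to* (3).

(a) *If $3\le p\le\infty$, then $\delta$ is minimax.*

(b) *If $3\le p\le\infty$, then $\delta$ is admissible.*

(c) *If $5\le p\le\infty$, then $\delta$ is Bayes for a probability measure on $\ell^2$.*

PROOF. Part (a) is contained in Theorem 1. For $t,t'\ge0$ put

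$$v=\frac{t+t'}2,\qquad h_j=\frac2{\lambda_j(t)+\lambda_j(t')}.$$

As the harmonic mean of $1+tq_j$ and $1+t'q_j$, the number $h_j$ lies between $1$ and $1+vq_j$. Let $\Pi_{t,t'}$ make the $\theta_j$ independent $N(0,h_j-1)$. Since $\sum(h_j-1)\le vT$, this is a probability measure on $\ell^2$. Under it the $X_j$ are marginally independent $N(0,h_j)$. By the theorem of Kakutani (1948), their law has $P_0$-density

$$m_{t,t'}(x)=\prod_jh_j^{-1/2}\exp\{\tfrac12(1-h_j^{-1})x_j^2\}.$$

From the identity $h_j\lambda_j(t)\lambda_j(t')=\lambda_j(v)$ it follows that

$$k_tk_{t'}=\Delta(v)\,m_{t,t'}. \tag{4}$$

Therefore the measure

$$\Pi=\iint\Pi_{t,t'}\,\Delta(v)\,\rho(dt)\rho(dt') \tag{5}$$

has marginal density $u^2$. Given $X=x$, the variables $t$ and $t'$ are independent, each with law $k_t(x)\rho(dt)/u(x)$. Given $x,t,t'$, the mean of $\theta_j$ is $\{1-\frac12\lambda_j(t)-\frac12\lambda_j(t')\}x_j$. So the posterior mean under $\Pi$ is (2).

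If $p\ge5$, then $\Delta(v)=O(v^{-5/2})$ and $\Pi$ is finite. This proves (c). The Bayes risk is finite by (a), so the Bayes rule is unique up to $P_0$-null sets. All $P_\theta$ with $\theta\in\ell^2$ are equivalent, and (b) follows for $p\ge5$.

For $p=3,4$ the method of Blyth (1951) is used. Restrict $\rho$ to $[0,n]$, $n>s$, and let $u_n$ and $\delta^n$ be the resulting versions of $u$ and $\delta$. The prior (5) is now finite. If $\delta'$ is at least as good as $\delta$, comparison of Bayes risks gives

$$E_0\big[u_n^2\|\delta'-\delta^n\|^2\big]\le E_0\big[u_n^2\|\delta-\delta^n\|^2\big]. \tag{6}$$

The integrand on the right tends to zero pointwise. It is at most $4u^2\|\delta-x\|^2$, because $u_n\le u$ and $u_n|\delta^n_j-x_j|\le u|\delta_j-x_j|$. By (4),

$$E_0\big[u^2\|\delta-X\|^2\big]=\iint\Delta(v)\sum_jq_j\lambda_j(v)\,\rho(dt)\rho(dt').$$

This is finite, since the integrand is $O((1+v)^{-5/2})$. Both sides of (6) thus tend to zero, and so does $E_0[u_n^2\|\delta'-\delta\|^2]$. As $u_n$ is positive and increases with $n$, $\delta'=\delta$ almost everywhere. $\square$

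## 4. Admissible minimax estimators on larger spaces.

To go beyond $\ell^2$, priors with a large atom at the origin are needed.

**LEMMA.** *Let $p\ge5$, put $\nu=T/q_1$, and choose*

$$s=\frac1{3q_1},\qquad a=\frac{e^{-\nu/24}}{2q_1}. \tag{7}$$

*Then* (3) *holds, and the normalized prior* (5) *gives the origin a probability $\pi>0$. If $\nu\ge14$, then $\pi\ge1-2e^{-\nu/34}$.*

PROOF. Here $b=1/(4q_1)$ and $(s-b)T/2=\nu/24$, which gives (3). The measure $\Pi$ has mass $a^2$ at the origin and total mass $E_0u^2$. Hence $\pi\ge(1+\epsilon)^{-2}\ge1-2\epsilon$, where, by (4),

$$\epsilon^2=a^{-2}E_0\Big(\int_s^\infty k_t\,dt\Big)^2=4a^{-2}\int_s^\infty(v-s)\Delta(v)\,dv<\infty .$$

Concavity of the logarithm gives $\Delta(v)\le(1+vq_1)^{-\nu/2}$. For $\nu\ge14$ it follows that

$$\epsilon^2\le\frac{64\,e^{\nu/12}(4/3)^{2-\nu/2}}{(\nu-2)(\nu-4)}\le e^{-\nu/17}.\qquad\square$$

From now on $p=\infty$. Divide the indices into consecutive blocks ending at $n_1<n_2<\cdots$, each with at least five members. Let $\delta^*$ apply (2) and (7) separately in each block, using that block's own roots. Let $\pi_k$ be the atom of the prior for block $k$, and put $r_n=\sum_{j>n}q_j$. (Blockwise Stein estimation is a familiar device in adaptive estimation; see Cavalier and Tsybakov (2002).)

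The following consequence of the Cauchy–Schwarz inequality will be used several times. If $E$ and $E'$ refer to normal laws with identity covariance whose means are at squared Euclidean distance $d$, then

$$(E'|f|)^2\le e^{d}\,Ef^2. \tag{8}$$

**THEOREM 3.** *Suppose that $\Theta$ contains $0$ and is closed under changes of finitely many coordinates. Suppose also that every $\theta\in\Theta$ satisfies*

$$\liminf_{k\to\infty}\ \frac{r_{n_k}}{\pi_1\cdots\pi_k}\exp\Big\{\sum_{j\le n_k}\theta_j^2\Big\}=0. \tag{9}$$

*Then $\delta^*$ is admissible and minimax on $\Theta$.*

PROOF. Minimaxity follows from Theorem 1, applied to each block. Let $\delta'$ be at least as good as $\delta^*$ on $\Theta$. Fix $\theta\in\Theta$ and $n=n_k$.

Consider the prior which draws the first $k$ blocks independently from their priors and fixes the other coordinates at $\theta_{n+1},\theta_{n+2},\dots$. It is carried by $\Theta$. For $j\le n$ the posterior mean of the $j$th coordinate is $\delta^*_j$, while the coordinates beyond $n$ contribute at most $r_n$ to the risk of $\delta^*$. Comparison of the Bayes risks, which are finite, therefore yields

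$$\sum_{j\le n}q_jE(\delta'_j-\delta_j^*)^2\le r_n ,$$

where $E$ refers to the marginal law of $X$.

The prior has mass $\pi_1\cdots\pi_k$ at $(0,\dots,0,\theta_{n+1},\theta_{n+2},\dots)$. Applying (8) to this point and $\theta$ gives, for $j\le n$,

$$q_j\big(E_\theta|\delta'_j-\delta^*_j|\big)^2\le\frac{r_n}{\pi_1\cdots\pi_k}\exp\Big\{\sum_{i\le n}\theta_i^2\Big\}.$$

By (9), $\delta'=\delta^*$ almost surely under $P_\theta$. The two risks thus agree on $\Theta$. $\square$

## 5. Nonexistence of admissible estimators.

On sufficiently large parameter spaces, every estimator with finite risk can be improved. The improvement moves the estimate toward a fixed point when the data are compatible with that point. This is the idea of Hodges' superefficient estimator; see Brown, Low and Zhao (1997) for superefficiency in infinite dimensions. In the construction below, any increase of risk in one group of coordinates is repaid in a later group, so the domination is exact.

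**THEOREM 4.** *Let $j_1<j_2<\cdots$ satisfy $\log q_{j_i}=o(i)$. Let $\mathcal C$ be the set of sequences equal to $\pm1$ at each $j_i$ and to $0$ elsewhere. If $\delta$ is any estimator with finite risk at each point of $\mathcal C$, there is an estimator $\delta'$ such that $R(\theta,\delta')\le R(\theta,\delta)$ for all $\theta\in R^\infty$, with strict inequality at some point of $\mathcal C$.*

*In particular, if $q_j^{1/j}\to1$, no estimator with finite risk is admissible on $H$.*

PROOF. The last assertion is the case $j_i=i$. For the first, split the $j_i$ into consecutive groups $G_k$ of sizes $N_k=10^k$. Put

$$J_k=G_1\cup\dots\cup G_k,\qquad M_k=|J_k|,\qquad \beta_k=\min_{j\in G_k}q_j .$$

Then $M_{k-1}\le N_k/9$ and $\log\beta_k=o(N_k)$. Write $|x|_J^2=\sum_{j\in J}x_j^2$.

*Step 1: a point at which $\delta$ is inaccurate.* Let $\zeta\in\mathcal C$ have independent fair signs, and let $X$ have law $P_\zeta$ given $\zeta$. Given $X$ the signs remain independent, and each value of $\zeta_j$ has probability at least $(1+e^{2|X_j|})^{-1}$. For at least one of the two values, $(\delta_j(X)-\zeta_j)^2\ge1$. The $X_{j_i}$ are independent and identically distributed, so

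$$E\exp\{-|\delta(X)-\zeta|^2_{G_k}\}\le E\prod_{j\in G_k}\Big(1-\frac{1-e^{-1}}{1+e^{2|X_j|}}\Big)=e^{-4cN_k}$$

for an absolute constant $c\in(0,1)$. Define

$$F_k=\{x:|\delta(x)-\zeta|_{G_k}^2<cN_k\}.$$

By Markov's inequality, the average of $P_\zeta(F_k)$ over $\zeta$ is at most $e^{-3cN_k}$. Hence $\zeta\in\mathcal C$ can be fixed so that

$$\sum_ke^{2cN_k}P_\zeta(F_k)<\infty. \tag{10}$$

Let $f_k(x)$ be the $P_\zeta$-probability of $F_k$ given the coordinates outside $J_k$. It is defined for every $x$ by integrating over the coordinates in $J_k$. Put $S_k=\{f_k\le e^{-2cN_k}\}$. By (10) and Markov's inequality, $\sum P_\zeta(S_k^c)<\infty$.

*Step 2: the new estimator.* Let $\eta=c/36$, and define

$$U_k=\{|x-\zeta|^2_{J_{k-1}}\le M_{k-1}+\eta N_k\},\qquad V_k=\{|x-\zeta|^2_{G_k}\le(1+\eta)N_k\},$$

$$A_k=S_k\cap\bigcap_{l>k}(S_l\cap V_l),\qquad D_k=(U_k\cap V_k\cap A_k)\setminus F_k .$$

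The events $U_k$, $V_k$ and $A_k$ depend, respectively, on the coordinates in $J_{k-1}$, in $G_k$, and outside $J_k$.

Let $k_0$ be a large integer. The requirements placed on it below do not involve $\theta$. For $k\ge k_0$, $j\in G_k$ and $x\in D_k$, set

$$\delta'_j=\delta_j+\frac{\beta_k}{q_j}\,(cN_k)^{1/2}\,\frac{\zeta_j-\delta_j}{|\zeta-\delta|_{G_k}} .$$

In all other cases set $\delta_j'=\delta_j$.

Fix $\theta\in R^\infty$ and put $d_k=|\theta-\zeta|^2_{J_k}$. For $k\ge k_0$, let $L_k$ be the loss of $\delta'$ minus that of $\delta$ in the coordinates of $G_k$. It vanishes off $D_k$. On $D_k$, the inequalities $\beta_k\le q_j$ and $|\zeta-\delta|_{G_k}^2\ge cN_k$ give

$$L_k\le\beta_k\Big\{2(cN_k)^{1/2}\big(d_k^{1/2}-|\zeta-\delta|_{G_k}\big)+cN_k\Big\}\le\beta_k\big(2d_k-\tfrac12cN_k\big). \tag{11}$$

Call $k\ge k_0$ *far* if $d_k>4\eta M_k$. If $k$ is not far, then

$$d_k\le\tfrac18cN_k,\qquad L_k\le-\tfrac14c\beta_kN_k1_{D_k}. \tag{12}$$

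At $\theta=\zeta$ no index is far. Moreover $P_\zeta(D_k)\to1$, by Step 1 and the Chebyshev bound $2/(\eta^2N_k)$ for each of $P_\zeta(U_k^c)$ and $P_\zeta(V_k^c)$. Thus $R(\zeta,\delta')<R(\zeta,\delta)$.

*Step 3: the risk is nowhere larger.* If no index is far, (12) suffices. In general, for $i\le K$ the definitions give

$$D_i\subset W_K:=\{|x-\zeta|^2_{J_K}\le(1+2\eta)M_K\}.$$

If $K$ is far, the Laplace transform of the noncentral chi-square law at $\eta/2$ gives

$$P_\theta(W_K)\le(1+\eta)^{-M_K/2}\exp\Big\{\frac\eta2(1+2\eta)M_K-\frac{\eta d_K}{2(1+\eta)}\Big\}\le e^{-\eta^2M_K/4}. \tag{13}$$

The last step uses $\log(1+\eta)\ge\eta-\eta^2/2$ and $1+\eta\le4/3$. If infinitely many indices are far, every $D_i$ is therefore $P_\theta$-null, and the two risks agree.

In the remaining case let $K$ be the last far index, and put $m=K+2$. For $i\le K$, the event $D_i$ is contained in the intersection of the independent events $W_K$, $V_m$ and $A_m$. Also $2d_i\le2d_m\le N_m$, $\sum\beta_i\le T$ and $M_K\ge N_m/100$. So (11) and (13) give

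$$\sum_{k_0\le i\le K}E_\theta L_i^+\le TN_me^{-\eta^2N_m/400}P_\theta(V_m)P_\theta(A_m). \tag{14}$$

Next, $P_\theta(D_m)$ is bounded from below. By (8), on $A_m$ the $P_\theta$-probability of $F_m$ given the coordinates outside $J_m$ is at most $e^{d_m/2-cN_m}$. Hence

$$P_\theta(D_m)\ge P_\theta(A_m)\big\{P_\theta(U_m)P_\theta(V_m)-e^{d_m/2-cN_m}\big\}.$$

Since $m-1$ is not far, $|X-\zeta|^2_{J_{m-1}}$ has mean at most $M_{m-1}+4\eta N_m/9$ and variance at most $N_m$. Thus $P_\theta(U_m)\ge\frac12$ if $k_0$ is large. For large $k_0$, (8) also gives

$$P_\theta(V_m)\ge e^{-d_m}P_\zeta(V_m)^2\ge\tfrac12e^{-d_m}.$$

Because $d_m\le cN_m/8$, it follows, again for large $k_0$, that

$$e^{d_m/2-cN_m}\le2e^{-cN_m/2}P_\theta(V_m)\le\tfrac14P_\theta(V_m).$$

Altogether $P_\theta(D_m)\ge\frac14P_\theta(V_m)P_\theta(A_m)$.

Every $L_k$ with $k>K$ is nonpositive. Keeping only $L_m$ among these, and using (12) and (14), gives

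$$R(\theta,\delta')\le R(\theta,\delta)+N_mP_\theta(V_m)P_\theta(A_m)\Big\{Te^{-\eta^2N_m/400}-\frac{c\beta_m}{16}\Big\}.$$

Since $\log\beta_m=o(N_m)$, the expression in braces is negative for all $m\ge k_0$ once $k_0$ is large. $\square$

## 6. A necessary and sufficient condition.

For regular sequences of roots, Theorems 3 and 4 together settle the question on every space $\Theta_w$.

**THEOREM 5.** *Assume that $p=\infty$, that $q_{j+1}/q_j\to1$, and that $\sum q_j^\gamma<\infty$ for some $\gamma\in(0,1)$. Let the parameter space be $\Theta_w$, where $w$ is positive and nonincreasing.*

(a) *If* (1) *holds, then $\delta^*$ is admissible and minimax, for a choice of blocks depending only on the $q_j$.*

(b) *If* (1) *fails, then every estimator with finite risk is inadmissible. In particular, no minimax estimator is admissible.*

PROOF. Put $\ell_j=\log(q_j/q_{j+1})$, so that $\ell_j\ge0$, $\ell_j\to0$ and $\sum\ell_j=\infty$. Summation by parts shows that, for nonnegative sequences,

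$$\sum_{j\le n}x_j\le C\Big(1+\sum_{j\le n}y_j\Big)\ \text{ for all }n\quad\Longrightarrow\quad\sum w_jx_j\le C\Big(w_1+\sum w_jy_j\Big). \tag{15}$$

To prove (a), let $n_k$ be the number of roots exceeding $2^{-k-k_1}$. The block sizes tend to infinity because $\ell_j\to0$, and $k_1$ is chosen so that all are at least five. In each block after the first, the ratio $\nu$ of the Lemma is at least half the block size. Hence $\pi_k\to1$ and $\pi_1\cdots\pi_k=e^{-o(k)}$. Also

$$r_{n_k}\le2^{-(k+k_1)(1-\gamma)}\sum q_j^\gamma .$$

So if (9) fails at some $\theta$, there is an $\epsilon>0$ with $\sum_{j\le n_k}\theta_j^2\ge\epsilon k$ for all large $k$. For $n_k\le n<n_{k+1}$,

$$\sum_{j\le n}\ell_j=\log(q_1/q_{n+1})=O(k).$$

Thus (15) applies with $x_j=\ell_j$ and $y_j=\theta_j^2$, and (1) forces $\theta\notin\Theta_w$. Every point of $\Theta_w$ therefore satisfies (9), and Theorem 3 applies.

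To prove (b), choose positive $C_j\to\infty$ so slowly that $\sum w_jC_j\ell_j<\infty$ and $C_j\ell_j\le1$. Put $\Lambda_n=\sum_{j\le n}C_j\ell_j$, and let $j_i$ be the first $n$ with $\Lambda_n\ge i$. Then $i\le\Lambda_{j_i}<i+1$, so the $j_i$ increase strictly, and

$$0\le\log(q_1/q_{j_i})\le\sum_{j\le j_i}\ell_j=o(\Lambda_{j_i})=o(i).$$

At most $\Lambda_n$ of the $j_i$ lie in $[1,n]$, so $\sum_iw_{j_i}<\infty$ by (15). Hence $\mathcal C\subset\Theta_w$, and Theorem 4 applies. $\square$

Suppose that $q_j\sim Cj^{-\kappa}$ with $\kappa>1$. By (15), condition (1) is then equivalent to $\sum w_j/j=\infty$. The blocks grow geometrically, so $\sum(1-\pi_k)<\infty$ by the Lemma. In this case $\delta^*$ is also proper Bayes, for a prior carried by the finitely supported sequences.

For example, let a function on $[0,1]$ be observed with additive standard Brownian motion, under integrated squared error. Then $q_j$ is a constant multiple of $(j-\frac12)^{-2}$, and $\Delta(t)=(\cosh\sqrt t)^{-1/2}$. If the function is assumed absolutely continuous, zero at $0$, and with square integrable derivative, then (2) with $a=s=0$ is proper Bayes, admissible and minimax. An admissible minimax estimator still exists when $w_j=1/\log(j+1)$. None exists when $w_j=\{\log(j+1)\}^{-1-\epsilon}$ with $\epsilon>0$, or when the function ranges over $L^2[0,1]$.

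Under the assumptions of Theorem 5, any estimator dominating $\delta^*$ on $H$ has a discontinuous risk function. Indeed, its risk must equal that of $\delta^*$ on the dense subspace $\ell^2$, and the risk of $\delta^*$ is a uniformly convergent sum of continuous functions.

Finally, some restriction on the roots is needed for nonexistence on $H$. Let them equal $v_k$ on the $k$th block of five, where $v_1=1$ and $v_{k+1}=e^{-1/v_k}$. Then $\pi_k$ is constant, $r_{5k}\le10e^{-1/v_k}$, and $\sum_{j\le5k}\theta_j^2=o(1/v_k)$ for $\theta\in H$. So (9) holds, and $\delta^*$ is admissible and minimax on all of $H$. For geometrically decreasing roots, Theorem 2 covers $\ell^2$, but existence on $H$ is not decided here.
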